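\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\W{\mathbf{W}}
\def\cR{\mathcal{R}}
\def\cF{\mathcal{F}}
\def\cB{\mathcal{B}}
\def\cZ{\mathcal{Z}}
\def\cL{\mathcal{L}}

\begin{document}
\title{CUR Similarity Matrices, Tight Frames, and Graph Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aldroubi, Hamm, Koku, and Sekmen proved that every CUR decomposition of generic
data from independent subspaces yields a matrix $Q$ for which $Q^{d_{\max}}$ is
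a similarity matrix, where $d_{\max}$ is the largest subspace dimension. We
determine how far this can be improved. First, the exponent can always be
replaced by $2$, which is optimal. Second, we find every zero pattern that $Q$
can have, once $C$ contains a sufficiently large constant multiple of $d$
columns from a subspace of dimension $d$: a graph on the $n$ points of that
subspace occurs if and only if it is $(n-d)$-connected.

The construction strengthens the theorem of Lov\'asz, Saks, and Schrijver on
orthogonal representations in general position. For $n\geq5000d$, their
representation in $\R^d$ can be chosen to be a tight frame. We show that this is
false for $n=2d$, so the threshold is linear in $d$.
\end{abstract}

\section{Introduction}

Two subjects meet in this paper. One is the use of CUR decompositions to cluster
data from a union of subspaces, and the other is the representation of graphs by
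orthogonality relations among vectors. Asking for the strongest possible theorem
in the first leads to a new existence problem in the second.

In subspace clustering, the columns of a matrix $\W$ lie in unknown subspaces
$S_1,\dots,S_M$, and the task is to decide which columns share a subspace.
Aldroubi, Hamm, Koku, and Sekmen \cite{AHKS} approach it through a decomposition
$\W=CU^\dagger R$ built from columns and rows of the data. They set
$Y=U^\dagger R$ and let $Q$ be the entrywise absolute value of $Y^*Y$. For
independent subspaces, $Q$ never links points of different subspaces. It may,
however, fail to link points of the same subspace. The main theorem of
\cite{AHKS} says that, for generic data, passing to $Q^{d_{\max}}$ supplies all
the missing links.

Matrix powers amplify noise, and for this reason the algorithms of \cite{AHKS}
omit the power that their theorem requires. The exponent $d_{\max}$ has remained
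in later treatments \cite{HH,AH}. One would therefore like to know how large a
power is really needed, and exactly which links can be missing when no power is
taken. We answer the first question in general, and the second as soon as the
number of selected columns is a large constant times the dimension.

\subsection{Paper Contributions}
\begin{itemize}
\item Under exactly the hypotheses of \cite{AHKS}, the matrix $Q^2$ is a
similarity matrix (Theorem \ref{square}). The proof is short, and the exponent
is optimal for every $d_{\max}\geq2$.

\item Our main result is a construction (Theorem \ref{main}). Suppose that a
subspace of dimension $d$ contains $n$ data points, of which at least
$\min\{d^2(d+1)/2,\,5000d\}$ are columns of $C$. Then the graph of $Q$ on these
points is $(n-d)$-connected, and \emph{every} $(n-d)$-connected graph occurs.
Hence no stronger statement about its zero pattern is true.

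\item In particular, we obtain a tight frame version of the
Lov\'asz--Saks--Schrijver theorem, with no loss in dimension or connectivity. An
explicit graph shows that it fails with $2d$ vectors for every $d\geq4$ (Theorem
\ref{counter}).

\item Examples show that the exponent $d_{\max}$ is necessary if one drops
genericity, or if one replaces CUR by the basis factorizations of \cite{ASKC}.
\end{itemize}

\subsection{Layout}
Section \ref{prelim} fixes notation, and Section \ref{orth} reviews orthogonal
representations and earlier work. The results are stated in Section
\ref{results} and specialized to familiar clustering methods in Section
\ref{cases}. Section \ref{proofs} contains the proofs, and Section \ref{end}
records what remains open.

\section{Preliminaries}\label{prelim}

\subsection{Definitions and Basic Facts}
The field $\K$ is $\R$ or $\C$, and $[n]=\{1,\dots,n\}$. We write $A^\top$,
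$A^*$, and $A^\dagger$ for the transpose, adjoint, and pseudoinverse of $A$, and
$A_J$ for its columns indexed by $J$. A \emph{CUR decomposition} of $\W$
consists of a column submatrix $C=\W_J$, a row submatrix $R$, and their
intersection $U$, where $\rank U=\rank\W$. In this case $\W=CU^\dagger R$.

\begin{definition}[Generic Data]
Vectors in a space of dimension $d$ are in \emph{general position} if any $d$ or
fewer of them are linearly independent. They are \emph{generic} if, in addition,
there are more than $d$ of them.
\end{definition}

\begin{definition}[Similarity Matrix]
A symmetric matrix is a \emph{similarity matrix} for $\W=[w_1\cdots w_n]$ if its
$(i,j)$ entry is nonzero exactly when $w_i$ and $w_j$ belong to the same
subspace.
\end{definition}

\begin{definition}[Pattern]
The \emph{pattern} of an $n\times n$ Hermitian matrix $A$ is the graph on $[n]$
in which $i\neq j$ are adjacent exactly when $A(i,j)\neq0$.
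\end{definition}

For $1\leq d<n$, a graph on $n$ vertices is \emph{$(n-d)$-connected} if every
set of at least $d+1$ vertices induces a connected subgraph. The complement of
such a graph has maximum degree at most $d-1$.

\subsection{Assumptions}\label{assume}
We use the model of \cite{AHKS}. The nonzero subspaces
$S_1,\dots,S_M\subset\K^m$ are independent, meaning that their sum is direct.
Every column of $\W$ lies in one of them, and the columns in $S_a$ are generic
for $S_a$. Given a CUR decomposition, we put $Y=U^\dagger R$. The matrix $Q$ is
obtained from $Y^*Y$ by taking absolute values entrywise, or by replacing each
nonzero entry with $1$.

\section{Orthogonal Representations}\label{orth}

The patterns of arbitrary Gram matrices of generic vectors are described by a
classical theorem.

\begin{theorem}[Lov\'asz, Saks, and Schrijver \cite{LSS}]\label{lss}
Let $1\leq d<n$. A graph on $[n]$ is the pattern of $W^\top W$ for some
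$W\in\R^{d\times n}$ with generic columns if and only if it is
$(n-d)$-connected.
\end{theorem}

The Gram matrices that come from CUR are more special. We shall see that, within
one subspace, they are exactly the matrices $W^*W$ for which
\begin{equation}\label{tight}
W_JW_J^*=I_d,
\end{equation}
that is, for which the selected columns form a Parseval tight frame. This
condition cannot simply be imposed afterwards in Theorem \ref{lss}. Multiplying
by $(W_JW_J^*)^{-1/2}$ destroys the prescribed orthogonality. Rescaling columns
preserves it, but offers only $|J|$ parameters against $d(d+1)/2$ equations.

Patterns of tight frames have been studied as graphs that admit a matrix with two
distinct eigenvalues. The rank two case is classified in \cite{OS,MS}; see
\cite{Adm,Sparse} for families and obstructions in higher rank. Tight frames in
general position, with no prescribed zeros, are treated in \cite{ACM,CMS}.
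Varieties of vectors with prescribed orthogonality, with no tightness condition,
are known to be irreducible when the dimension is large enough
\cite{CW,Kapon,CS}. We know of no earlier result that obtains tightness and
general position together for all graphs at the connectivity of Theorem
\ref{lss}.

On the clustering side, it is known that $\W^\dagger\W$ is almost surely, but
not always, a similarity matrix \cite{ASKC}. Its blocks are connected whenever
the data in each subspace do not split as a direct sum; see, for instance,
\cite[Proposition 4]{Loom}. Neither fact improves the exponent or identifies the
possible patterns.

\section{Similarity Matrices and Their Zero Patterns}\label{results}

We first remove the dimension from the main theorem of \cite{AHKS}.

\begin{theorem}\label{square}
Under the assumptions of Section \ref{assume}, $Q^2$ is a similarity matrix for
$\W$, for every CUR decomposition. For each $d_{\max}\geq2$, there are examples
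in which $Q$ is not.
\end{theorem}

The matrix $Y^*Y$ has one diagonal block for each subspace, and each block
depends only on the data and selected columns in that subspace (Lemma
\ref{block}). To describe its zeros, it is thus enough to consider one subspace.
Put
\[
k_0(d)=\min\{d^2(d+1)/2,\;5000d\}.
\]

\begin{theorem}\label{main}
Let $1\leq d<n$, let $J\subset[n]$ satisfy $|J|\geq k_0(d)$, and let $G$ be a
graph on $[n]$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are $n$ generic data points in a subspace of dimension $d$, and
a CUR decomposition with $C=\W_J$, for which $Y^*Y$ has pattern $G$.
\item[(ii)] $G$ is $(n-d)$-connected.
\item[(iii)] There is a real $d\times n$ matrix $W$ with generic columns such
that $W_JW_J^\top=I_d$ and $W^\top W$ has pattern $G$.
\end{enumerate}
For all sufficiently large $d$, the constant $5000$ may be replaced by $200$.
\end{theorem}

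For the four-dimensional subspaces of motion segmentation, the hypothesis asks
for $40$ selected points per subspace. The cubic bound follows from the method
of \cite{LSS} and a rescaling of columns. The substance of the theorem is the
linear bound, whose order cannot be improved.

\begin{theorem}\label{counter}
Let $d\geq4$. Form $G$ from two cliques on $\{1,\dots,d\}$ and
$\{1',\dots,d'\}$ by adding the edges $ii'$, $1\leq i\leq d$, and the edge
$12'$. Then $G$ is $d$-connected, but it is not the pattern of $\W^\dagger\W$
for any $2d$ generic points in a real or complex subspace of dimension $d$. Thus
Theorem \ref{main} fails for $|J|=n=2d$.
\end{theorem}

Here is the plan for the linear bound. We choose a set $T\subset J$ of $11d$
vertices such that each vertex of $G$ has few non-neighbors in $T$. We require
the vectors on $T$ to form a tight frame, and make all the others short. The
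difficulty is to extend the frame from $T$ while keeping general position, since
a later vector may be determined up to scale by its $d-1$ non-neighbors. We show
that certain varieties of partial solutions are irreducible. It then suffices to
make each set of $d$ vectors independent at \emph{some} point of the variety,
which we do by choosing those vectors first.

\section{Special Cases}\label{cases}

\subsection{Shape Interaction Matrix and Low-Rank Representation}
When $C=\W$, we have $Y^*Y=\W^\dagger\W$. This is the shape interaction matrix
of Costeira and Kanade \cite{CK}, and also the minimizer in noise-free Low-Rank
Representation \cite{LRR}.

\begin{corollary}\label{sim}
For $n$ generic points in a subspace of dimension $d$, the pattern of
$\W^\dagger\W$ is $\max\{d,n-d\}$-connected. If $n\geq k_0(d)$ or
$n\geq k_0(n-d)$, then every $\max\{d,n-d\}$-connected graph on $[n]$ occurs.
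\end{corollary}

By Theorem \ref{counter}, the second statement does not extend to all $n$ and
$d$.

\subsection{Basis Framework}
The earlier theorem of \cite{ASKC} has the same exponent $d_{\max}$, with $Y$
replaced by the coordinates of the data in any basis drawn from the subspaces.
There the exponent is optimal. Indeed, the $d+1$ vectors
\[
e_1,\quad e_1+e_2,\quad\dots,\quad e_{d-1}+e_d,\quad e_d
\]
are generic in $\R^d$, since their only dependence is the alternating sum. In
the standard basis, their pattern is a path with $d$ edges. Theorem \ref{square}
thus exhibits an advantage of taking the dictionary from the data.

\subsection{Non-generic Data}
For $d\geq2$, let the columns of $\W$ be $\sqrt2e_1$, $\sqrt2e_d$, and
$e_i\pm e_{i+1}$ for $1\leq i<d$. Then $\W\W^\top=4I$, so
$\W^\dagger\W=\W^\top\W/4$. The pattern is connected, and the first two columns
are at distance $d$. (It is one of the candle graphs of \cite{Sparse}.) Without
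genericity, therefore, the exponent $d$ can be necessary even for the shape
interaction matrix.

\section{Proofs}\label{proofs}

\subsection{Some Useful Lemmata}

The first lemma is essentially \cite[Theorem 3]{AHKS}.

\begin{lemma}\label{block}
Under the assumptions of Section \ref{assume}, the entries of $Y^*Y$ between
different subspaces vanish. If $W$ lists the data from one subspace in any basis
of that subspace, and $W_J$ lists those selected for $C$, then the corresponding
block is $W^*(W_JW_J^*)^{-1}W$.
\end{lemma}

\begin{proof}
Since $\rank R=\rank\W$, restriction to the selected rows is injective on the
column space of $\W$. Hence the $j$th column of $Y$ is the solution of $Cy=w_j$
of least norm. By independence, this system splits into one system for each
subspace, and the solution of least norm vanishes on columns from subspaces not
containing $w_j$. The corresponding block of $Y$ is therefore
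$W_J^\dagger W=W_J^*(W_JW_J^*)^{-1}W$, and the formula follows.
\end{proof}

In the remaining lemmata we work over $\C$ with the \emph{bilinear} form
$x^\top y$, to which $\perp$ refers. Topological terms refer to the Zariski
topology unless stated otherwise, and irreducible sets are nonempty. The next
lemma is a standard use of exponential sums, in the tradition of Birch
\cite{Birch}.

\begin{lemma}\label{quadrics}
Let $f_1,\dots,f_s$ be quadratic forms on $\C^D$, and put $f_a=\sum_i a_if_i$.
Suppose that, for each $\rho\geq0$, the set
$\{a\in\C^s\setminus\{0\}:\rank f_a=\rho\}$ is empty or has dimension less than
$\rho/2$. Then, for every $b\in\C^s$, the set
$\{x:f_i(x)=b_i\text{ for all }i\}$ is irreducible of dimension $D-s$.
\end{lemma}

\begin{proof}
The solution set and the rank loci are defined over a finitely generated subring
of $\C$ containing $1/2$. For a scheme of finite type over such a ring, the
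dimension and the number of irreducible components of the geometric fibers are
constant on a nonempty open subset of the base \cite[\S\S9.2, 9.7]{EGA}.
Reducing at a suitable maximal ideal, we may thus work over a finite field of
odd characteristic.

Let $\mathbb F_q$ be any finite extension of that field, with a nontrivial
additive character $\psi$. The number of solutions over $\mathbb F_q$ is
\[
q^{-s}\sum_{a\in\mathbb F_q^s}\psi(-a^\top b)\sum_{x\in\mathbb F_q^D}\psi(f_a(x)).
\]
The term $a=0$ contributes $q^{D-s}$. If $f_a$ has rank $\rho$, the inner sum
has modulus $q^{D-\rho/2}$, and there are $O(q^{(\rho-1)/2})$ such $a\neq0$. The
number of solutions is therefore $q^{D-s}(1+O(q^{-1/2}))$.

By Lang--Weil \cite{LW}, a geometrically irreducible variety of dimension $e$
has $q^e(1+O(q^{-1/2}))$ points. Taking extensions over which all components are
defined, we find exactly one component of dimension $D-s$ and none of larger
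dimension. There is none of smaller dimension, because there are only $s$
equations.
\end{proof}

Let $H$ be a graph on a set $X$. A \emph{representation} of $H$ in $\C^p$ is a
matrix $W=(w_t)_{t\in X}$ with $w_s^\top w_t=0$ for every edge $st$ of $H$. It
is \emph{tight} if $WW^\top=I$. In our application $H$ will be the complement of
$G$. We write $e(H)$ for its number of edges.

\begin{lemma}\label{fiber}
Let $H$ have vertex set $X$, with $|X|=\ell$, and maximum degree at most
$\Delta$. Let $E_t\subset\C^p$, $t\in X$, be subspaces such that
\begin{equation}\label{design}
\dim E_t\leq\eta p,\qquad
\sum_{t\in X}\dim(Z\cap E_t)\leq\eta\ell\dim Z
\quad\text{for every subspace }Z\subset\C^p.
\end{equation}
Suppose that $(1-4\eta)\ell>4p+4$ and $(1-4\eta)p>4\Delta+4$. Then, for every
symmetric matrix $\Sigma$, the representations of $H$ with $w_t\in E_t^\perp$
and $WW^\top=\Sigma$ form an irreducible variety of codimension
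$p(p+1)/2+e(H)$ in $\bigoplus_tE_t^\perp$.
\end{lemma}

\begin{proof}
We verify the hypothesis of Lemma \ref{quadrics}. Nontrivial linear combinations
of the defining quadratic forms correspond to nonzero pairs $(\Lambda,\Omega)$
of symmetric matrices, of orders $p$ and $\ell$, with $\Omega$ supported on the
edges of $H$. The associated form is
\[
W\mapsto\tr(W^\top\cL W),\qquad\text{where }\cL W=\Lambda W-W\Omega.
\]
Let $\rho$ be its rank on $E^\perp$, where $E=\bigoplus_tE_t$. Choose $c\in\C$
to minimize
\[
\tau=\ell\lambda+p\omega,\qquad
\lambda=\rank(\Lambda-cI),\quad\omega=\rank(\Omega-cI).
\]
Since $\Omega$ has zero diagonal and the pair is nonzero, $\lambda+\omega\geq1$.

\emph{Step 1: $\rank\cL\geq\tau/2$.} Let $\alpha_{z,j}$ and $\beta_{z,j}$ count
the Jordan blocks of $\Lambda$ and $\Omega$, respectively, with eigenvalue $z$
and size at least $j$. The classical formula for the solutions of
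$\Lambda W=W\Omega$ \cite[Chapter VIII]{Gant} is
$\dim\ker\cL=\sum_{z,j}\alpha_{z,j}\beta_{z,j}$. The numbers
$\sigma_{z,j}=\ell\alpha_{z,j}+p\beta_{z,j}$ sum to $2p\ell$, and
$\sigma_{z,j}\leq\sigma_{z,1}\leq2p\ell-\tau$ by the choice of $c$. Thus
\[
\dim\ker\cL\leq\frac1{4p\ell}\sum_{z,j}\sigma_{z,j}^2\leq p\ell-\frac\tau2.
\]

\emph{Step 2: $\dim(E\cap\im\cL)\leq\eta\tau$.} Let $Z$ be the column space of
$\Lambda-cI$, and $Z'$ the row space of $\Omega-cI$. Choose $X'\subset X$ of
size $\omega$ such that a vector in $Z'$ is determined by its coordinates in
$X'$. Suppose that $\Theta=(\Lambda-cI)W-W(\Omega-cI)$ has zero columns on $X'$.
For $z\in Z^\perp$, the row $z^\top\Theta$ lies in $Z'$ and vanishes on $X'$, so
it is zero. Hence all columns of $\Theta$ lie in $Z$. It follows that
\[
\dim(E\cap\im\cL)\leq\sum_{t\in X'}\dim E_t+\sum_{t\in X}\dim(Z\cap E_t)
\leq\eta(p\omega+\ell\lambda).
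\]

\emph{Step 3: a lower bound on $\rho$.} The operator $\cL$ is self-adjoint for
the trace form, so our quadratic form is nondegenerate on the quotient by
$\ker\cL$. The image of $E^\perp$ in this quotient has codimension
$\dim(E^\perp+\ker\cL)^\perp=\dim(E\cap\im\cL)$. Restriction to a subspace
lowers the rank by at most twice the codimension. Hence
$\rho\geq\tau/2-2\eta\tau$, and
\begin{equation}\label{rankbound}
\frac\rho2\geq\frac{1-4\eta}4(\ell\lambda+p\omega)
>\lambda(p+1)+\omega(\Delta+1)\geq1+\lambda p+\omega\Delta.
\end{equation}

\emph{Step 4: counting parameters.} A symmetric matrix of rank $j$ has an
invertible principal submatrix of order $j$, and it is a rational function of
the corresponding $j$ rows. Given $c$, a row of $\Lambda-cI$ has $p$ entries,
and a row of $\Omega-cI$ has at most $\Delta$ free entries. So the pairs with
given $(\lambda,\omega)$ lie in a set of dimension at most
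$1+\lambda p+\omega\Delta$. By \eqref{rankbound}, the pairs of rank $\rho$ are
covered by finitely many sets of dimension less than $\rho/2$.
\end{proof}

We also need real solutions. Call a tight representation $W$ \emph{regular} if
its defining equations have independent gradients at $W$. In the notation above,
this means that $\Lambda W=W\Omega$ forces $(\Lambda,\Omega)=0$. This is an open
condition, and it is a form of the strong spectral property of \cite{SSP}. Near
a real regular point, the real solutions form a manifold of full dimension.
Hence, if the variety of tight representations is irreducible and has a real
regular point, its real regular points are dense.

\begin{lemma}\label{real}
Let $H$ have $\ell$ vertices and maximum degree at most the integer $\Delta$. If
$p\geq\max\{1,18\Delta\}$ and $\ell\geq5p$, then $H$ has a regular tight
representation in $\R^p$ that is in general position.
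\end{lemma}

\begin{proof}
We induct on $\Delta$. For $\Delta=0$, orthonormalize the rows of a real
Vandermonde matrix with distinct nodes.

Let $\Delta\geq1$. As in \cite{Lov}, take a bipartition of the vertices with the
most crossing edges. Each part induces a graph of maximum degree at most
$\lfloor\Delta/2\rfloor$. The larger part has at least $\ell/2\geq45\Delta$
vertices. Choose $45\Delta$ of them, and represent them in dimension $9\Delta$
by induction.

Now add the remaining vertices one at a time. For the last $p-9\Delta$ of them,
replace the current matrix $W$ by $W\oplus1$. For the earlier ones, replace it
by $[W\;\,0]$. Both operations give tight representations. At each stage the
dimension $p'$ and the number of vertices $\ell'$ satisfy $p'\geq9\Delta$ and
$\ell'\geq5p'$. We check that each operation preserves regularity, and that
general position can then be restored.

Let $W$ be regular and in general position, and consider a pair
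$(\Lambda,\Omega)$ that witnesses a dependence of gradients at the new matrix.
Write
$\Omega=\left[\begin{smallmatrix}\Omega'&x\\x^\top&0\end{smallmatrix}\right]$,
where $x$ has at most $\Delta$ nonzero entries. For $[W\;\,0]$, the equations
are $\Lambda W=W\Omega'$ and $Wx=0$. Regularity and general position force the
pair to vanish. For $W\oplus1$, write
$\Lambda=\left[\begin{smallmatrix}\Lambda'&z\\z^\top&c\end{smallmatrix}\right]$.
The equations give $\Lambda'W=W\Omega'$, $c=0$, and $x=W^\top z$. Thus $z$ is
orthogonal to at least $\ell'-\Delta\geq p'$ columns of $W$, so $z=0$, and again
the pair vanishes.

By Lemma \ref{fiber} with $\eta=0$, the tight representations at the new stage
form an irreducible variety. Its real regular points are therefore dense. Any
prescribed set of as many columns as the dimension is independent at some point
of this variety: put an identity matrix on those columns and zeros elsewhere. So
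general position holds on a nonempty open subset, and we move to a real regular
point of that subset before adding the next vertex.
\end{proof}

From now until the end of this subsection, $G$ is an $(n-d)$-connected graph on
$[n]$ and $H$ is its complement. For $V\subset[n]$, let $\cR(V)$ be the set of
representations of the induced graph $H[V]$ in $\C^d$ that are in general
position. For $T\subset V$, put
\[
\cR_T(V)=\{W\in\cR(V):W_TW_T^\top=I\}.
\]
The next lemma is an algebraic form of the reordering argument of \cite{LSS}.
Gortler and Theran have also given an algebraic treatment of Theorem \ref{lss}.

\begin{lemma}\label{extend}
Let $\cF=\cR_T$, or let $\cF=\cR$ and $T=\emptyset$. Suppose that $\cF(T)$ is
irreducible and that $\cF(T\cup A)\neq\emptyset$ whenever $|A|\leq d$. Then:
\begin{enumerate}
\item[(a)] $\cF(V)$ is irreducible for every $V\supset T$.
\item[(b)] For $T\subset V'\subset V$, the restriction map $\cF(V)\to\cF(V')$
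has dense image. The real points of $\cF(V)$ that lie over any given dense set
of real points of $\cF(V')$ are dense.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) by induction on the size of $A=V\setminus T$. For $v\in A$, let
$\cB_v$ consist of the representations of $H[V]$ whose restriction to
$V\setminus\{v\}$ lies in $\cF(V\setminus\{v\})$. The at most $d-1$ neighbors of
$v$ in $H[V]$ impose independent linear conditions on $w_v$. Hence $\cB_v$ is a
vector bundle over an irreducible base, and so it is irreducible. Since $\cF(V)$
is open in $\cB_v$, it suffices to show that $\cF(V)$ is nonempty. We may assume
$|A|>d$.

Suppose that $u,v\in A$ are adjacent in $G$. No equation involves both $w_u$ and
$w_v$, so the representations of $H[V]$ lying over $\cF(V\setminus\{u,v\})$ also
form an irreducible vector bundle. It contains $\cB_u$ and $\cB_v$ as nonempty
open subsets, so these have the same closure. As $G[A]$ is connected, all the
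$\cB_v$ have the same closure. Each is open and dense in it, so they have a
common point. Any set of at most $d$ indices omits some $v\in A$, and hence this
point is in general position.

For (b), it is enough to treat $V'=V\setminus\{v\}$. The projection of $\cB_v$
is surjective and open, and $\cF(V)$ is open and dense in $\cB_v$. Preimages of
dense sets under open maps are dense, and the real points are dense in each
fiber over a real point. Both claims follow.
\end{proof}

Orthonormal vectors show that the hypothesis always holds for $\cF=\cR$. Thus
every $\cR(V)$ is irreducible. Taking $V'=\{u,v\}$ in (b), we also get
\begin{equation}\label{faithful}
w_u^\top w_v\not\equiv0\text{ on }\cR(V)\quad\text{for every edge $uv$ of }G[V].
\end{equation}
The last two lemmata will let us verify the hypothesis for $\cF=\cR_T$. The
first gives the second inequality in \eqref{design}, which is known in coding
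theory as a subspace design condition \cite{GX}.

\begin{lemma}\label{spread}
Let $(w_j)_{j\in F}$ be in general position in $\C^d$. Let $N_t\subset F$,
$t\in X$, be sets of size at most $d/9$, with each $j$ in at most $|X|/36$ of
them. Put $E_t=\spn\{w_j:j\in N_t\}$. Then every subspace $Z$ satisfies
$\sum_t\dim(Z\cap E_t)\leq\frac18|X|\dim Z$.
\end{lemma}

\begin{proof}
Choose $I_t\subset N_t$ of size $\dim(Z\cap E_t)$ so that the coefficients of
$w_j$, $j\in I_t$, are independent linear functionals on $Z\cap E_t$. For any
$t_1,\dots,t_9\in X$, the vectors indexed by $\bigcup_iN_{t_i}$ are independent,
so these coefficients are well defined on $\sum_iE_{t_i}$. Those indexed by
$I_{t_i}\setminus\bigcup_{h<i}N_{t_h}$ vanish on $\sum_{h<i}E_{t_h}$. Therefore
\[
\dim Z\geq\dim\sum_{i=1}^9(Z\cap E_{t_i})
\geq\sum_{i=1}^9\Big|I_{t_i}\setminus\bigcup_{h<i}N_{t_h}\Big|.
\]
Choose the $t_i$ independently and uniformly, and let $\mu$ be the average of
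$|I_t|$. The right side has expectation at least
$\mu\sum_{i=1}^9(1-(i-1)/36)=8\mu$.
\end{proof}

\begin{lemma}\label{core}
If $d\geq100$ and $|J|\geq5000d$, there is a set $T\subset J$ of size $11d$ such
that every vertex of $H$ has at most $d/18$ neighbors in $T$. For large $d$, it
suffices that $|J|\geq200d$.
\end{lemma}

\begin{proof}
Fix $J'\subset J$ of size $5000d$, and choose $T\subset J'$ of size $11d$
uniformly. Put $h=\lfloor d/18\rfloor+1$, so that $h\geq6$ and $d<18h$. If $a_v$
is the number of neighbors of $v$ in $J'$, then $a_v\leq d$ and
$\sum_va_v\leq5000d^2$. Since $\binom{a_v}h\leq\frac{a_v}d\binom dh$, the
expected number of vertices with at least $h$ neighbors in $T$ is at most
\[
5000d\binom dh\Big(\frac{11}{5000}\Big)^h
\leq90000h\Big(\frac{198e}{5000}\Big)^h\leq90000h\,(0.108)^h<1.
\]
If instead $|J'|=200d$, at most $200d^2$ vertices have a neighbor in $J'$. As
$1/18-11/200=1/1800$, Hoeffding's inequality bounds the probability of failure
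by $200d^2\exp(-2d/1800^2)$, which tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{square}}

By Lemma \ref{block}, it suffices to treat one subspace, of dimension $d$, with
$Y^*Y=W^*(W_JW_J^*)^{-1}W$. Let $k=|J|$ and
$N_j=\{i\in J:Q(i,j)\neq0\}$. The nonzero vector $(W_JW_J^*)^{-1}w_j$ is
orthogonal, in the usual inner product, to at most $d-1$ data points. Hence
\begin{equation}\label{support}
|N_j|\geq k-d+1.
\end{equation}
On the other hand,
\[
w_j=W_JW_J^*(W_JW_J^*)^{-1}w_j=\sum_{i\in N_j}(Y^*Y)(i,j)\,w_i.
\]
Unless $N_j=\{j\}$, this is a nontrivial dependence among the points indexed by
$N_j\cup\{j\}$, and genericity gives $|N_j|\geq d$.

If $k>d$, then \eqref{support} excludes $N_j=\{j\}$. For any $i,j$ we obtain
$|N_i|+|N_j|\geq(k-d+1)+d>k$. So $N_i$ and $N_j$ meet, and $Q^2(i,j)>0$.

If $k=d$, choose an index $h\notin J$, which exists by genericity. We have
$N_j=J$ for every $j\notin J$, so $N_i$ and $N_j$ meet unless both $i$ and $j$
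lie in $J$. In that case $Q^2(i,j)\geq Q(i,h)Q(h,j)>0$.

Finally, when $k=d\geq2$, the submatrix of $Q$ indexed by $J$ is the identity,
so $Q$ is not a similarity matrix. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}

Lemma \ref{block} shows that (iii) implies (i). That (i) implies (ii) is the
easy half of Theorem \ref{lss}, and it needs no bound on $|J|$. Indeed, if (ii)
fails, there are disjoint nonempty sets $A,B$ with $|A|+|B|=d+1$ and no edge of
$G$ between them. The vectors indexed by each set are independent, and the two
families are orthogonal in the inner product given by $(W_JW_J^*)^{-1}$. This is
impossible in dimension $d$.

Now assume (ii), and let $H$ be the complement of $G$.

\medskip\noindent\textbf{Case 1: $|J|\geq d^2(d+1)/2$.}
Since $H$ has maximum degree less than $d$, there is a set $T\subset J$ of size
$d(d+1)/2$ containing no edge of $H$. Consider the real points of $\cR(T)$ for
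which the matrices $w_tw_t^\top$ form a basis of the symmetric matrices, and $I$
has positive coordinates in this basis. They form a Euclidean open subset of
$\R^{d\times T}$. This subset is nonempty, since it contains
$(W_TW_T^\top)^{-1/2}W_T$ for almost every $W_T$. Hence it is Zariski dense.

By Lemma \ref{extend} and \eqref{faithful}, one such point extends to a real
$W\in\cR([n])$ whose Gram matrix has pattern $G$. For small $\varepsilon>0$,
\[
I-\varepsilon^2W_{J\setminus T}W_{J\setminus T}^\top=\sum_{t\in T}c_tw_tw_t^\top
\quad\text{with all }c_t>0.
\]
Multiplying $w_t$ by $\sqrt{c_t}$ for $t\in T$, and the other columns by
$\varepsilon$, gives (iii).

\medskip\noindent\textbf{Case 2: $|J|<d^2(d+1)/2$.}
Then $|J|\geq5000d$ and $d\geq100$, or else $|J|\geq200d$ and $d$ is large. Fix
$T$ as in Lemma \ref{core}.

\emph{Step 1: irreducible varieties of partial solutions.} Let
$A\subset[n]\setminus T$ have at most $d$ elements, and put $V=T\cup A$. Let
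$T_0$ consist of the vertices of $T$ with more than $d/18$ $H$-neighbors in $A$.
There are at most $d^2/18$ edges of $H$ between $A$ and $T$, so $|T_0|\leq d$.
Put $F_0=A\cup T_0$. For any set $F=F_0\cup B$, where $B\subset V$ and
$|B|\leq d$, define
\[
\cZ_F=\{\text{representations $W$ of $H[V]$ in }\C^d:\;
W_TW_T^\top=I,\ W_F\in\cR(F)\}.
\]
We claim that $\cZ_F$ is irreducible and that it maps onto $\cR(F)$.

Let $X=T\setminus F$, so that $|X|\geq9d$. For $t\in X$, let $N_t$ be the set of
$H$-neighbors of $t$ in $F$. It has at most $d/18$ elements in each of $A$ and
$T$, so $|N_t|\leq d/9$. Each $j\in F$ belongs to at most $d/18\leq|X|/36$ of
these sets. Fix \emph{any} $W_F\in\cR(F)$, and put $E_t=\spn\{w_j:j\in N_t\}$.
By Lemma \ref{spread}, condition \eqref{design} holds with $\eta=1/8$. Moreover,
$|X|/2>4d+4$ and $d/2>4d/18+4$. So Lemma \ref{fiber} applies to $H[X]$ with
$\Sigma=I-W_{F\cap T}W_{F\cap T}^\top$. It shows that the fiber of $\cZ_F$ over
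$W_F$ is irreducible of dimension
\[
\delta=\sum_{t\in X}(d-|N_t|)-\frac{d(d+1)}2-e(H[X]).
\]

The set $\cZ_F$ is cut out by $d(d+1)/2+e(H[X])$ equations from the vector
bundle over $\cR(F)$ with fibers $\bigoplus_tE_t^\perp$. Recall that $\cR(F)$ is
irreducible. Every component of $\cZ_F$ therefore has dimension at least
$\dim\cR(F)+\delta$. Since all fibers have dimension $\delta$, every component
dominates $\cR(F)$ with general fiber of dimension $\delta$. Since the fibers
are irreducible, every component contains the entire preimage of a nonempty open
subset of $\cR(F)$. Any two components thus share a nonempty open subset, and so
they coincide. This proves the claim.

\emph{Step 2: general position and nonzero entries.} For each $B$ as above,
$\cZ_{F_0\cup B}$ is a nonempty open subset of the irreducible set $\cZ_{F_0}$,
and the columns indexed by $B$ are independent on it. Intersecting over all $B$
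shows that $\cR_T(V)$ is a nonempty open subset of $\cZ_{F_0}$, and hence is
irreducible. This holds for every $A$ with $|A|\leq d$, including
$A=\emptyset$. By Lemma \ref{extend}, $\cR_T([n])$ is irreducible.

Let $uv$ be an edge of $G$, and take $A=\{u,v\}\setminus T$ and $B=\{u,v\}$.
Since $\cZ_F$ maps onto $\cR(F)$, \eqref{faithful} shows that $w_u^\top w_v$
does not vanish identically on $\cZ_{F_0}$. The same is then true on its dense
subset $\cR_T(V)$, and, by Lemma \ref{extend}(b), on $\cR_T([n])$.

\emph{Step 3: a real solution.} Apply Lemma \ref{real} to $H[T]$ with $p=d$,
$\ell=11d$, and $\Delta=\lfloor d/18\rfloor$. It gives a real regular point of
the irreducible set $\cR_T(T)$, so such points are dense. By Lemma
\ref{extend}(b) and Step 2, there is a real $W^0\in\cR_T([n])$ whose Gram matrix
has pattern exactly $G$, and for which $W^0_T$ is regular.

\emph{Step 4: tightness on $J$.} On $\R^{d\times n}$, define
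\[
\Phi_\varepsilon(W)=\Big(W_TW_T^\top+\varepsilon^2W_{J\setminus T}W_{J\setminus T}^\top,\;
(w_u^\top w_v)_{uv\in H}\Big),
\]
where the first component takes values in the symmetric matrices. Then
$\Phi_0(W^0)=(I,0)$. List $T$ first and then the other vertices, and assign each
edge not contained in $T$ to its later endpoint. The derivative of $\Phi_0$ at
$W^0$ is then block triangular. Its diagonal block for $T$ is surjective by
regularity. Its diagonal block for $v\notin T$ is surjective because the vectors
at the earlier $H$-neighbors of $v$ are independent. So the derivative is
surjective.

The implicit function theorem now gives real matrices $W^\varepsilon\to W^0$
with $\Phi_\varepsilon(W^\varepsilon)=(I,0)$. For small $\varepsilon>0$, general
position and the nonzero inner products persist. Multiplying the columns of
$W^\varepsilon$ outside $T$ by $\varepsilon$ gives (iii). \hfill$\square$

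\subsection{Proof of Theorem \ref{counter}}

Deleting fewer than $d$ vertices leaves some edge $ii'$ intact, and this edge
joins what remains of the two cliques. So $G$ is $d$-connected.

Suppose that the orthogonal projection
\[
P=\W^\dagger\W=\begin{bmatrix}A&B\\B^*&D\end{bmatrix}
\]
has pattern $G$. From $P^2=P$ we get $BB^*=A-A^2$, so $A$ commutes with $BB^*$.
The nonzero entries of $B$ are its diagonal entries and $B(1,2)$. Thus $B$ is
invertible, and $BB^*$ is the direct sum of a non-diagonal $2\times2$ block and
scalars $\beta_3,\dots,\beta_d$. All off-diagonal entries of $A$ are nonzero, so
commutation forces $\beta_3=\dots=\beta_d$.

The $2\times2$ block has two distinct eigenvalues, and hence one of them is a
simple eigenvalue of $BB^*$. Its eigenvector $x$ is supported on $\{1,2\}$, and
$Ax=\mu x$ for some $\mu$ by commutation. Therefore
\[
P\begin{bmatrix}x\\0\end{bmatrix}=\begin{bmatrix}\mu x\\B^*x\end{bmatrix}
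\]
is a nonzero vector in the range of $\W^*$ with at most four nonzero entries. By
genericity, every nonzero vector in this range has at most $d-1$ zeros, and so
at least $d+1\geq5$ nonzero entries. This is a contradiction. \hfill$\square$

\subsection{Proof of Corollary \ref{sim}}

Write $P=\W^\dagger\W=W^*W$, where $W$ has $d$ orthonormal rows and generic
columns. Complete $W$ to a unitary matrix by a block $W'$ of $n-d$ rows.
Complementary minors of a unitary matrix have equal modulus, so the columns of
$W'$ are generic; this is the Naimark complement, as in \cite{ACM}. Its shape
interaction matrix is $I-P$, which has the same pattern as $P$. Thus dimensions
$d$ and $n-d$ give the same patterns. The implication from (i) to (ii) in
Theorem \ref{main}, applied in both dimensions, gives the first statement. The
converse implication with $J=[n]$, applied in whichever dimension satisfies the
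hypothesis, gives the second. \hfill$\square$

\section{Concluding Remarks}\label{end}

In the model of \cite{AHKS}, one squaring of a CUR matrix $Q$ supplies all of
its missing links, whatever the dimensions of the subspaces. Once $k_0(d)$
columns of a subspace are selected, vertex connectivity is the only restriction
on which links were missing.

\medskip\noindent\underline{Future Directions}
\begin{itemize}
\item For $d\geq4$, the least number that can replace $k_0(d)$ in Theorem
\ref{main} lies between $2d+1$ and $5000d$. We have not determined it. In
particular, we do not know whether $2d+1$ suffices.

\item Our results concern exact zeros for noise-free data. They give no lower
bound on the nonzero entries of $Q^2$. Such a bound would require a quantitative
form of genericity.
\end{itemize}

\end{document}
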